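# Small Test Channels Do Not Decide the Partial Orders of Polar Codes for BMSC

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yao et al. defined two partial orders (POs) on polarization paths, which require the bit-error probability or the Bhattacharyya parameter to be ordered for every binary memoryless symmetric channel (BMSC). We show that these POs cannot be decided by trying the given pair of paths on channels with small output alphabets. There is a constant $c>0$ such that, for every large block length $N$, the bit-error probabilities of two paths are ordered on all BMSCs with at most $N^c$ outputs and on all binary-input AWGN channels, but not on all BMSCs. For the Bhattacharyya parameter we give an explicit pair that is ordered on all BMSCs with at most $c\log N$ outputs, although another BMSC makes the supposedly worse path almost noiseless and the better one almost useless. Conversely, $O(\sqrt N)$ outputs suffice to refute the first PO when it fails by a factor of two in $1-2P_e$, and $O(\log^2N)$ outputs suffice for the second when it fails by an additive $1/2$.

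## I. Introduction

Arıkan's polar transform [1] turns $N=2^n$ copies of a channel $W$ into $N$ synthesized channels $W^\alpha$, one for each path $\alpha\in\{0,1\}^n$. Constructing a code amounts to ranking these channels. For a given $W$ this can be done numerically [2], but the ranking depends on $W$. For example, a binary erasure channel (BEC) and a binary symmetric channel (BSC) of equal capacity can need substantially different information sets [3].

POs record the part of the ranking that does not depend on $W$. The degradation rules $0\preceq1$ and $01\preceq10$ [4], [5] already reduce the number of channel evaluations to $o(N)$ [6]. Many more relations are known for the BEC [7]–[10], where a comparison is a polynomial inequality in one variable and can be decided exactly [9].

Yao et al. [11] introduced the POs $\preceq_Z$ and $\preceq_P$, which compare the Bhattacharyya parameter and the bit-error probability on all BMSCs. Using inequalities whose extremal channels are the BEC and the BSC, they proved that $\gamma\preceq_{BEC}\alpha$ implies $\gamma1\preceq_Z1\alpha$ and $\gamma0\preceq_P1\alpha$. The first implication was extended to rate-matched codes in [12]. These conditions are only sufficient, and they modify the paths. The natural improvement would be an exact criterion that tests the given pair on the BEC, the BSC and perhaps other simple channels.

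In this paper we show that an exact test of this kind must use channels with growing output alphabets. For $\preceq_P$ the growth is at least a power of $N$. Table I summarizes the results. We also show that $\preceq_P$ does not imply $\preceq_Z$, and that the rule of [11] for appending zeros to a relation $\preceq_P$ does not extend to ones.

**Table I.** Outputs needed to refute a PO, for the worst pair of length $n$ that some BMSC violates by the stated margin.

| PO | Margin | Lower bound | Upper bound | Theorems |
|---|---|---|---|---|
| $\preceq_Z$ | additive $1/2$ in $Z$ | $\Omega(\log N)$ | $O(\log^2N)$ | III.1, III.3 |
| $\preceq_P$ | factor $2$ in $1-2P_e$ | $N^{\Omega(1)}$ | $O(\sqrt N)$ | III.2, III.3 |

The closest lower bounds we know concern the capacity lost by quantizing a given channel [13], [14]. They do not produce a comparison of paths that holds on every small channel. We know of no earlier growing lower bound on the size of a counterexample to these POs.

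Section II collects the definitions and known tools. Section III states the results and gives examples, and Section IV concludes. The longer proofs are in the Appendix.

### Notations and definitions

Paths are applied from left to right. The symbol $0$ is the up (minus) transform and $1$ is the down (plus) transform. The numbers of zeros and ones in $\alpha$ are $n_0(\alpha)$ and $n_1(\alpha)$, and $\log$ has base 2.

A BMSC is equivalent to a BSC with a random crossover probability $(1-D)/2$, where $D\in[0,1]$ is known to the receiver [15]. We identify the channel with the law of $D$, and write $X$ for $D$ multiplied by an independent uniform sign. Subscripts denote independent copies. We use
$$\Delta=ED,\qquad T=2P_e=1-\Delta,\qquad \Lambda=-\log\Delta,\qquad \chi=ED^2,\qquad Z=E\sqrt{1-D^2}.$$

Let $\mathcal C_k$ be the class of BMSCs for which $D$ takes at most $k$ values. Up to equivalence, these are the BMSCs with at most $2k$ outputs. Thus $\mathcal C_1$ consists of the BSCs, and $\mathcal C_2$ contains the BECs.

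## II. Partial Orders and Channel Parameters

### A. Partial orders and witnesses

**Definition II.1** ([11])**.** We write $\gamma\preceq_Z\alpha$ if $Z(W^\gamma)\ge Z(W^\alpha)$ for every BMSC $W$, and $\gamma\preceq_P\alpha$ if $P_e(W^\gamma)\ge P_e(W^\alpha)$ for every BMSC $W$. Restricting $W$ to BECs gives $\gamma\preceq_{BEC}\alpha$.

**Definition II.2.** A BMSC $W$ is a *$Z$-witness* against $(\gamma,\alpha)$ if $Z(W^\gamma)<Z(W^\alpha)$. It is *strong* if the difference is at least $1/2$. It is a *$P$-witness* if $P_e(W^\gamma)<P_e(W^\alpha)$, and a *strong* one if $\Delta(W^\gamma)\ge2\Delta(W^\alpha)>0$.

### B. Known tools

The following facts are standard [1], [11], [15]. The channel $W^0$ has variable $D_1D_2$, and $W^1$ is equivalent to two independent observations of the same bit. Both transforms preserve degradation. Every BMSC satisfies
$$T\le1-I\le Z,\qquad T\le1-\chi\le Z,\qquad Z^2\le1-\chi\le1-\Delta^2\le2T. \tag{1}$$
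Also $T\le\Lambda$, and $\Lambda\le2T$ when $T\le1/2$. Under one transform,
$$Z(W)\le Z(W^0)\le2Z(W),\qquad Z(W^1)=Z(W)^2, \tag{2}$$
$$\Lambda(W^0)=2\Lambda(W),\qquad \Lambda(W)-1\le\Lambda(W^1)\le\Lambda(W), \tag{3}$$
$$T(W^1)=E\min(1-D_1,1-D_2)\ge T(W)^2, \tag{4}$$
$$\chi(W^0)=\chi(W)^2,\qquad 1-\chi(W^1)=E\,\frac{(1-D_1^2)(1-D_2^2)}{1-D_1^2D_2^2}. \tag{5}$$
The last integrand is extended continuously by $0$ at $(1,1)$. In particular, $\chi(W)\le\chi(W^1)\le2\chi(W)$.

A polynomial is *multi-affine* if it has degree at most one in each variable.

**Proposition II.1.** For each path $\alpha$ there are multi-affine polynomials $R_\alpha,Q_\alpha$ in $2^{|\alpha|}$ variables, independent of $W$, such that $W^\alpha$ is equivalent to the channel with output densities $R_\alpha\pm Q_\alpha$ relative to the law of $(X_1,X_2,\dots)$. Hence
$$\Delta(W^\alpha)=E|Q_\alpha|,\qquad Z(W^\alpha)=E\sqrt{(R_\alpha+Q_\alpha)(R_\alpha-Q_\alpha)}.$$

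**Proof:** Start from $(R,Q)=(1,X)$. An up transform gives $(R_1R_2,\,Q_1Q_2)$, and a down transform gives $(R_1R_2+Q_1Q_2,\,R_1Q_2+Q_1R_2)$. ∎

We also need the mean central limit theorem.

**Proposition II.2** ([16, Theorem 1.1])**.** Let $S$ be a sum of i.i.d. copies of a centered, nonzero random variable $X$ with finite third absolute moment. Let $v=ES^2$, and let $G$ be standard normal. For every 1-Lipschitz function $f$,
$$|Ef(S)-Ef(\sqrt v\,G)|\le E|X|^3/EX^2 .$$

## III. The Size of Witnesses

### A. The Bhattacharyya order

We begin with an inequality for all channels and one that depends on the alphabet.

**Proposition III.1.** Every BMSC $W$ with $Z(W)>0$ satisfies
$$T(W^1)\ge\frac{Z(W^1)}{2\ln(8/Z(W^1))}. \tag{6}$$
Every $W\in\mathcal C_k$ satisfies
$$T(W^{11})\le2k\,T(W^1)^2. \tag{7}$$

**Proof:** See Appendix A. ∎

Without a bound on the alphabet, $T(W^{11})/T(W^1)^2$ can be of order $\log(1/T(W^1))$. The next theorem turns this gap into a pair of paths.

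**Theorem III.1.** Let $n$ be sufficiently large and let $h=\lfloor n/5\rfloor$. Let $s$ be the integer with $5\le2^{s-14}h^24^{-h}<10$, and put
$$\gamma=1\,0^h\,1^h\,0^{\,n-2h-1},\qquad \alpha=11\,0^s\,1^{\,n-s-2}.$$

1. If $W\in\mathcal C_k$ with $k\le2^{-23}h$, then $Z(W^\alpha)\le T(W^\gamma)$. By (1), $W^\alpha$ is then at least as good as $W^\gamma$ in each of $Z$, $P_e$ and $I$.
2. Some $W\in\mathcal C_{\lceil h/2\rceil+1}$ satisfies $Z(W^\gamma)\le2^{-h}$ and $T(W^\alpha)\ge1-2^{-h}$.

In particular, this pair has a strong $Z$-witness, and its smallest $Z$-witness has $\Theta(\log N)$ outputs.

**Proof:** See Appendix B. ∎

### B. The bit-error probability order

Two lemmas prepare the larger bound for $\preceq_P$.

**Lemma III.1.** Let $V,V'$ be BMSCs with signed variables $X,X'$, and let $\lambda\ge1$. If $E|X'+u|\le\lambda E|X+u|$ for all real $u$, then
$$\Delta(V'^{\,\tau})\le\lambda^{2^{|\tau|}}\Delta(V^\tau)\quad\text{for every path }\tau.$$

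**Proof:** The hypothesis gives $E|AX'+B|\le\lambda E|AX+B|$ for all real $A,B$. Replace the variables of $Q_\tau$ one at a time, conditioning on the others. ∎

**Lemma III.2.** Let $V$ be a BMSC with variable $D$, and suppose that $v=2^b\chi(V)\in(0,1]$. Let $\tilde X$ be the signed variable of $V^{1^b}$. Then for all real $u$,
$$\left|\frac{E|\tilde X+u|}{E|\sqrt v\,G+u|}-1\right|\le3\left(v+\frac{ED^3}{\sqrt v\,ED^2}\right).$$

**Proof:** See Appendix C. ∎

**Theorem III.2.** There are constants $c>0$ and $k_0$ with the following property. For every sufficiently large $n$ and every $k$ with $k_0\le k\le N^c$, there are paths $\gamma,\alpha\in\{0,1\}^n$ such that:

1. $P_e(W^\gamma)\ge P_e(W^\alpha)$ for every $W\in\mathcal C_k$, every BEC and every binary-input AWGN channel;
2. some $W'\in\mathcal C_{k+2}$ satisfies $\Delta(W'^{\,\gamma})\ge N\,\Delta(W'^{\,\alpha})>0$.

**Proof:** See Appendix D. ∎

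The idea is to split an atom of $D$ into two atoms at distance $\delta$ from it. This breaks ties in the decoder of a fixed short path, and so lowers its error probability at first order in $\delta$. The parameter $\chi(W^1)$ changes only at second order. We choose $\gamma$ to amplify the first quantity, while Lemmas III.1 and III.2 make $\alpha$ depend essentially on the second alone. We then tune $\alpha$ one symbol at a time until the comparison on $\mathcal C_k$ is tight to exponential precision in $n$.

The same construction limits a concatenation rule. It is shown in [11, Table I] that $\gamma\preceq_P\alpha$ implies $\gamma0^p\preceq_P\alpha0^p$.

**Corollary III.1.** There are paths of equal length with $\gamma\preceq_P\alpha$ but $\gamma\not\preceq_Z\alpha$. For these paths, $\gamma1^p\not\preceq_P\alpha1^p$ for all large $p$.

**Proof:** See Appendix E. ∎

### C. Upper bounds

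The witnesses constructed above are strong. For pairs with a strong witness, the polynomial and polylogarithmic types of growth cannot be exceeded.

**Theorem III.3.** Let $\gamma,\alpha\in\{0,1\}^n$.

1. If there is a strong $P$-witness, then there is a $P$-witness in $\mathcal C_k$ with $k\le6\sqrt N+3$.
2. If there is a strong $Z$-witness, then there is a $Z$-witness in $\mathcal C_k$ with $k\le(2n+11)^2$.

**Proof:** See Appendix F. ∎

Part 1 uses a relative-error version of output merging [2], [14]. Part 2 uses classical moment matching, which has also been applied to polar channels in [17].

### D. Examples

1. The BEC alone already fails as a test for $\preceq_P$ at $n=4$. It is known that $0110\preceq_{BEC}1001$ [10]. Let $W$ be the BSC with crossover probability $1/4$. A majority vote over three observations of $W^0$ gives $\Delta(W^{0110})\ge(47/128)^2>1/8$. On the other hand, (3) and (4) give $\Delta(W^{1001})\le2\Delta(W^1)^4=1/8$.

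2. For small $Z(W)$, the bounds of [11] give a lower bound on $T(W^1)$ of order $Z(W)^4$. Inequality (6) improves this to order $Z(W)^2/\log(1/Z(W))$. The witnesses in Appendix B attain the latter order, so the logarithm cannot be removed.

## IV. Conclusion

Neither $\preceq_Z$ nor $\preceq_P$ can be decided by testing the given pair on channels with a bounded alphabet. For $\preceq_Z$, a test with too few outputs can miss a complete reversal of reliability. For $\preceq_P$, even $N^c$ outputs are not enough.

The results are asymptotic, and we have not computed $c$. At the witness of Theorem III.2 both synthesized channels are very noisy, so that theorem concerns the exact PO and not the choice of information bits. It remains open to close the gaps in Table I and to bound the size of witnesses when no margin is assumed.

## Appendix

### A. Proof of Proposition III.1

Put $t=1-D$ and $H(x)=\Pr(t>x)$. By (4), $T(W^1)=\int_0^1H^2$. For $x_0\in(0,1)$, the Cauchy–Schwarz inequality gives
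$$Z(W)\le E\sqrt{2t}=\int_0^1\frac{H(x)}{\sqrt{2x}}\,dx\le\sqrt{2x_0}+\sqrt{\tfrac12T(W^1)\ln(1/x_0)}.$$
Taking $x_0=Z(W)^2/8$ proves (6).

Now let $t$ take the values $t_1,\dots,t_k$ with probabilities $p_1,\dots,p_k$. The diagonal terms in (4) give
$$T(W^1)\ge\sum_lp_l^2t_l\ge\frac1k\Big(\sum_lp_l\sqrt{t_l}\Big)^2\ge\frac{Z(W)^2}{2k}.$$
It remains to show that $T(W^{11})\le Z(W)^2T(W^1)$. We use the standard Fourier expression for the error probability. Let $\ell(y)$ be the natural log-likelihood ratio, and set
$$f(\omega)=\sum_{y:\ |\ell(y)|<\infty}\sqrt{W(y|0)W(y|1)}\;e^{\mathrm i\omega\ell(y)}.$$
By symmetry $f$ is real, and $|f|\le Z(W)$. We have $\min_xW(y|x)=\sqrt{W(y|0)W(y|1)}\,e^{-|\ell(y)|/2}$, and $e^{-|\ell|/2}$ is the characteristic function of a Cauchy law. Hence $m$ independent observations have
$$T=\int_{\mathbb R}\frac{f(\omega)^m}{2\pi(\omega^2+1/4)}\,d\omega .$$
Since $f^4\le Z(W)^2f^2$, (7) follows. ∎

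### B. Proof of Theorem III.1

We have $s=2h-2\log h+O(1)$, so $j=n-s-2$ lies in $[3h,4h]$ for large $n$. Write
$$t=T(W^1),\qquad \lambda=\Lambda(W^1),\qquad \mu=\Lambda(W^{11})\le\lambda,\qquad v=1-2^{-2^{s+1}\mu}.$$
By (1) and (3), $Z(W^{110^s})^2\le v$.

*Part 1.* Suppose first that $\lambda\ge2h2^{-h}$. Then (3) gives
$$\Lambda(W^\gamma)\ge2^{n-2h-1}(2^h\lambda-h)\ge2^{n-h-2}\lambda\ge2^{s+1}\mu .$$
Thus $T(W^\gamma)\ge v\ge Z(W^\alpha)$.

Otherwise $t\le\lambda<2h2^{-h}$, and (7) gives $\mu\le4kt^2$. Therefore
$$2^{s+1}\mu\le2^{s+3}kt^2\le10\cdot2^{19}k\le h .$$
It follows that $v\le1-2^{-h}$, and also that $v\le2^{s+1}\mu\le2^{s+3}kt$. Use the second bound for one factor $v$ and the first bound for all the others. For large $h$,
$$Z(W^{110^s1^{2h}})\le v^{2^{2h-1}}\le2^{s+3}kt\,\exp\!\big(-(2^{2h-1}-1)2^{-h}\big)\le t .$$
Since $j\ge3h$, we obtain $Z(W^\alpha)\le t^{2^h}$. By (3) and (4), $t^{2^h}\le T(W^\gamma)$.

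*Part 2.* Put $\epsilon=2^{-h/2-2}$ and $J=\lceil h/2\rceil$. Give $D$ mass $\epsilon2^l$ at $1-4^{-l}$ for $l=1,\dots,J$. These masses sum to less than one, and we put the rest at $D=1$. By (4),
$$t=\epsilon^2\sum_{l,l'=1}^J2^{-|l-l'|}\le3J\epsilon^2\le h2^{-h}/8 .$$
Hence $\lambda\le h2^{-h}/4$, and $Z(W^{10^h})^2\le1-2^{-h/2}$ by (1) and (3). By (2),
$$Z(W^\gamma)\le2^n\exp(-2^{h/2-1})\le2^{-h}.$$

On the other hand, $Z(W)\ge E\sqrt{1-D}=\epsilon J$, so $Z(W^{11})\ge2^{-12}h^44^{-h}$. Applying (6) to $W^1$ gives $\mu\ge T(W^{11})\ge2^{-14}h^34^{-h}$ for large $h$. Consequently
$$\Lambda(W^\alpha)\ge2^s\mu-j\ge5h-4h=h.\qquad∎$$

### C. Proof of Lemma III.2

Let $e_l$ be the elementary symmetric polynomials in $2^b$ copies of the signed variable of $V$. They are orthogonal, and $Ee_l^2\le v^l/l!$. For the path $1^b$, Proposition II.1 gives
$$R=1+e_2+e_4+\cdots,\qquad Q=e_1+e_3+\cdots.$$
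Thus $E|R-1|\le\sqrt{\cosh v-1}\le v$ and $E|Q-e_1|\le\sqrt{\sinh v-v}\le v^{3/2}$.

The law of $\tilde X$ is that of $Q/R$ under the density $R$, so $E|\tilde X+u|=E|Q+uR|$. Applying Proposition II.2 to $e_1$, we get
$$\Big|E|\tilde X+u|-E|\sqrt v\,G+u|\Big|\le v^{3/2}+|u|v+ED^3/ED^2 .$$
Dividing by $E|\sqrt v\,G+u|\ge\max(|u|,\sqrt{2v/\pi})$ proves the lemma. ∎

### D. Proof of Theorem III.2

**Step 1: constants that do not depend on $n$ or $k$.** The laws on $[0,1]$ form a compact space in the weak topology, and both transforms are continuous on it. Define the continuous functionals
$$z(W)=Z(W^{00}),\qquad y(W)=-\log\chi(W^1)\in[0,\infty].$$
As $z\to0$, the three standard families behave as follows.

- For a BSC with $u=1-D^2$, we have $z^2=1-(1-u)^4$ and $1-\chi(W^1)=u/(2-u)$. So $y\ln2\sim z^2/8$.
- For a BEC with erasure probability $x$, we have $z\sim4x$ and $1-\chi(W^1)=x^2$. So $y\ln2\sim z^2/16$.
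- For an AWGN channel with noise variance $\nu$, we have $z\ge e^{-1/(2\nu)}$ and $1-\chi(W^1)\le4P_e(W^1)=O(\sqrt\nu\,e^{-1/\nu})$. So $y=o(z^2)$.

The function $Y(\zeta)=\sup\{y(W):z(W)\le\zeta\}$ is nondecreasing on $(0,1)$. It is finite because $\chi(W^1)\ge1-z(W)$. Choose a small continuity point $\zeta$ of $Y$, and put
$$y_0=Y(\zeta),\qquad K=\{W:\ z(W)\le1.1\zeta,\ \ y(W)\ge0.7y_0\}.$$
Since $1.1^2/16<0.7/8$, we can take $\zeta$ so small that the compact set $K$ contains no BEC and no AWGN channel.

For $W\in K$, the variables of both $W$ and $W^1$ therefore have mass in $(0,1)$. By compactness there is $\kappa\in(0,y_0/10)$ such that $ED^2(1-D)\ge2\kappa$ for both channels, for every $W\in K$. Consequently
$$\Pr(\kappa\le D\le1-\kappa)\ge\kappa\ \text{ for }W,\qquad ED^3/ED^2\le2^{-2\kappa}\ \text{ for }W^1. \tag{8}$$

By continuity at $\zeta$, choose $\zeta_+\in(\zeta,1.1\zeta)$ with $Y(\zeta_+)\le y_0+\kappa/4$. Finitely supported laws are dense, so we can also choose $k_0$ and $W_*\in\mathcal C_{k_0}$ with
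$$z(W_*)<\zeta,\qquad y(W_*)\ge y_0-\kappa/4 .$$

For an integer $i\ge1$, put
$$\sigma=001^i,\qquad m=2^i,\qquad L=4m,\qquad q=\lceil m\log(1/\zeta)\rceil,\qquad g(W)=2^q\Lambda(W^\sigma).$$
We fix $i$ so large that $q\ge2$ and
$$g(W_*)\le\kappa/8,\qquad\text{and}\qquad g(W)\ge y(W)+1\ \text{ whenever }z(W)\ge\zeta_+. \tag{9}$$
The first condition can be met because $g(W_*)\le4(z(W_*)/\zeta)^m$ for large $i$. For the second, (6) gives
$$g(W)\ge\frac{(\zeta_+/\zeta)^m}{2\ln(8\zeta_+^{-m})}\ge i+2$$
for large $i$, and then (1) and (3) give
$$y(W)\le2\Lambda(W)\le\tfrac12\big(\Lambda(W^\sigma)+i\big)\le g(W)-1.$$
Finally, $g\ge g_0>0$ on $K$ by compactness.

**Step 2: the paths.** Let $c_1\in(0,1/20]$ be a constant, to be fixed in Step 5. For large $n$, choose integers $a,r,w$ with
$$n/8<2^ay_0\le n/4,\qquad r=\lfloor c_1n\rfloor,\qquad w=\lceil\log n\rceil .$$
Put $c=c_1/(5L)$, so that $k\le N^c$ implies $k^{2L}\le2^{r/2}$. The set
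$$\mathcal A=\{W\in\mathcal C_k\cap K:\ z(W)\le\zeta_+\}$$
contains $W_*$. For a path $\rho$ and a channel that is not useless, define
$$F_W(\rho)=\Lambda(W^{10^a\rho})-2^{a+n_0(\rho)}g(W),\qquad F(\rho)=\sup_{W\in\mathcal A}F_W(\rho).$$
The supremum is finite, and for large $n$,
$$F(\rho0)=2F(\rho),\qquad F(\rho)-1\le F(\rho1)\le F(\rho),\qquad F(\rho11)\le\max\{F(\rho)-\tfrac13,\,-2\}. \tag{10}$$
The first two statements follow from (3). For the third, a majority vote over three observations gives $\Delta(V^{11})\ge(3\Delta(V)-\Delta(V)^3)/2$ for every BMSC $V$. Hence $\Lambda(V^{11})\le\max\{\Lambda(V)-1/3,\,1\}$, and $1-2^ag_0\le-2$ for large $n$.

For every $W$ and $b\ge0$, with $y=y(W)$, equations (1), (2) and (5) give
$$Z(W^{10^a1^b})\le\exp(-2^{\,b-1-2^ay}), \tag{11}$$
$$\tfrac12(2^ay-b)\le\Lambda(W^{10^a1^b})\le\max\{2^ay-b,\,0\}+2. \tag{12}$$
The lower bound in (12) uses $\Delta^2\le\chi$. The upper bound uses (11) and $\Delta\ge1-Z$.

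Evaluating (12) at $W_*$ shows that $F$ exceeds 1 on the empty path. Let $b$ be the least integer with $F(1^b)\le1$. By (10), $b$ exists and $F(1^b)>0$. The ratio $\theta=b/2^a$ satisfies
$$y_0-3\kappa/4\le\theta<y_0+\kappa/4. \tag{13}$$
The lower bound follows from $F_{W_*}(1^b)\le1$, (9) and (12). If the upper bound failed, (12) would give $F(1^b)\le2-2^ag_0<0$. In particular, $n/9\le b\le n/3$.

Starting from $1^b$, repeat the following $r$ times: append a zero, then append ones as long as $F>1$. By (10), each round uses at most six ones and ends with $F\in(0,1]$. Finally append twelve more ones. The result is a path $1^b\tau$ with
$$n_0(\tau)=r,\qquad|\tau|\le7r+12,\qquad-12<F(1^b\tau)\le-1. \tag{14}$$

Define
$$\alpha=1\,0^a\,1^b\,\tau\,0^w,\qquad\gamma=\sigma\,0^s\,1^j,$$
where $s=q+a+r+w$ and $j=b+n_1(\tau)-1-i-q\in[0,n]$. These paths have the same length, which is at most $n$. By (3), appending equally many zeros to both preserves both claims of the theorem. It therefore suffices to treat this pair.

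We have $\Lambda(W^\alpha)-\Lambda(W^{\sigma0^s})=2^wF_W(1^b\tau)$, and the suffix $1^j$ lowers $\Lambda$ by an amount between $0$ and $n$. Hence
$$\begin{aligned}F_W(1^b\tau)\le-1&\ \Longrightarrow\ \Lambda(W^\alpha)\le\Lambda(W^\gamma),\\ F_W(1^b\tau)\ge1&\ \Longrightarrow\ \Lambda(W^\alpha)\ge\Lambda(W^\gamma)+n.\end{aligned} \tag{15}$$

**Step 3: the order holds on the test channels.** The useless channel is trivial. Every other channel in claim 1 falls under one of three cases, since $K$ contains no BEC and no AWGN channel.

*Case $W\in\mathcal A$.* Apply (14) and (15).

*Case $z(W)\ge\zeta_+$.* Since $\Lambda(W^1)\le y(W)$, (3) and (9) give
$$F_W(1^b\tau)\le2^{a+r}\big(y(W)-g(W)\big)\le-1,$$
and (15) applies.

*Case $y(W)<0.7y_0$.* By (13), $b-2^ay(W)\ge n/40$. Hence $T(W^\alpha)\le Z(W^\alpha)\le1/2$ by (11) and (2), and we are done unless $T(W^\gamma)<1/2$.

In that event $2^s\Lambda(W^\sigma)\le n+1$. With $x=Z(W)$, this gives
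$$x^{2m}\le Z(W^\sigma)^2\le2T(W^\sigma)\le2(n+1)2^{-s}.$$
As $s\ge r$ and $a=O(\log n)$, we get $x\le2^{-a}\le1/2$ for large $n$. Thus $Z(W^{10^a})\le2^ax^2\le x$, and (2) yields
$$T(W^\alpha)\le Z(W^\alpha)\le\big(2^nx^{2^b}\big)^{2^{n_1(\tau)}}\le x^{2^{b-1+n_1(\tau)}}=x^{2^{i+j+q}}.$$
On the other hand,
$$T(W^\gamma)\ge\tfrac12Z(W^\gamma)^2\ge\tfrac12x^{2^{i+j+1}}\ge x^{2^{i+j+2}}.$$
Since $q\ge2$, claim 1 follows.

**Step 4: splitting an atom.** We show that for every $W\in\mathcal A$ there is $W'\in\mathcal C_{k+2}\cap K$ with
$$y(W')=y(W),\qquad g(W')\le g(W)-c_2k^{-2L}. \tag{16}$$
Here $c_2>0$ and the implied constants below depend only on Step 1.

By (8), $W$ has an atom $d\in[\kappa,1-\kappa]$ of mass at least $\kappa/k$. For $0<\delta\le\kappa/2$, let $U$ be obtained by dividing this mass equally between $d-\delta$ and $d+\delta$. Then $W$ is degraded with respect to $U$. We couple the signed variables by
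$$X_l'=X_l+\delta\,\xi_l\,\mathbf 1\{|X_l|=d\},$$
where the $\xi_l$ are independent uniform signs.

The polynomial of $\sigma$ has $L$ variables and equals
$$Q_\sigma=\tfrac12\Big[\prod_{l=1}^m(1+\Pi_l)-\prod_{l=1}^m(1-\Pi_l)\Big],\qquad\Pi_l=X_{4l-3}X_{4l-2}X_{4l-1}X_{4l}.$$
Multi-affinity and Jensen's inequality give $E[\,|Q_\sigma(X')|\mid X]\ge|Q_\sigma(X)|$.

Consider the event that every $|X_l|$ equals $d$ and exactly half of the $\Pi_l$ are positive. Its probability is at least $(\kappa/(2k))^L$. On this event $Q_\sigma(X)=0$, while
$$\Big|\frac{\partial Q_\sigma}{\partial X_1}\Big|=\frac{d^3}2\Big[\prod_{l\ge2}(1+\Pi_l)+\prod_{l\ge2}(1-\Pi_l)\Big]\ge\kappa^{m+2}.$$
Applying Jensen's inequality there conditionally on $X$ and $\xi_1$, we obtain
$$\Delta(U^\sigma)\ge\Delta(W^\sigma)+\kappa^{m+2}\big(\kappa/(2k)\big)^L\,\delta. \tag{17}$$

The integrand in (5) has a bounded second derivative in $D_1\in[0,1-\kappa/2]$, uniformly in $D_2\in[0,1]$, and it is symmetric. Replacing its two arguments in turn gives
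$$0\le\chi(U^1)-\chi(W^1)=O(\delta^2).$$
Let $U_\epsilon$ erase the output of $U$ with probability $\epsilon$. Then
$$\begin{aligned}\chi(U_\epsilon^1)&=(1-\epsilon)^2\chi(U^1)+2\epsilon(1-\epsilon)\chi(U)\\&\le\chi(U^1)-2\epsilon(1-\epsilon)\big(\chi(U^1)-\chi(U)\big).\end{aligned}$$
By (5), $\chi(U^1)-\chi(U)\ge E[(1-D^2)^2]\,E[D^2]$, where $D$ is the variable of $U$. This is at least a positive constant, because $U$ has mass at least $\kappa$ in $[\kappa/2,1-\kappa/2]$. For small $\delta$, the intermediate value theorem therefore gives $\epsilon=O(\delta^2)$ such that $W'=U_\epsilon$ satisfies $y(W')=y(W)$.

The channel $W'$ has at most $k+2$ atoms. Moreover,
$$\Delta(W'^{\,\sigma})\ge\Delta(U^\sigma)-L\epsilon,\qquad z(W')\le z(U)+4\epsilon\le\zeta_++4\epsilon .$$
Take $\delta=c_3k^{-L}$ with $c_3$ a sufficiently small constant. Then $W'\in K$, and (17) gives $\Delta(W'^{\,\sigma})\ge\Delta(W^\sigma)+c_2k^{-2L}$. This implies (16), since $-\log$ has slope at most $-1$ on $(0,1]$.

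**Step 5: the witness.** By (14), some $W\in\mathcal A$ has $F_W(1^b\tau)>-12$. Since $F_W(1^b\tau)\le2^rF_W(1^b)$, also $F_W(1^b)\ge-12$. Together with (12), (13) and $g(W)\ge g_0$, this shows that for large $n$,
$$g_0/2\le y(W)-\theta\le\kappa .$$

Take $W'$ from (16), and apply Lemma III.2 to both $W^{10^a}$ and $W'^{\,10^a}$. They have the same value
$$v=2^{-2^a(y(W)-\theta)}\le2^{-2^ag_0/2}.$$
Moments of $D$ are squared by each up transform. So by (8), both channels satisfy
$$\frac{ED^3}{\sqrt v\,ED^2}\le2^{-2^a(2\kappa-\kappa/2)}.$$
The relative error in Lemma III.2 is thus $O(2^{-c_4n})$, where $c_4>0$ depends only on Step 1.

Now fix $c_1=\min\{1/20,\,c_4/8\}$. Lemma III.1, applied in both directions with $\lambda=1+O(2^{-c_4n})$, gives
$$\big|\Lambda(W'^{\,10^a1^b\tau})-\Lambda(W^{10^a1^b\tau})\big|=O(2^{7r-c_4n})\le1 .$$
Combining this with (16), we have for large $n$
$$F_{W'}(1^b\tau)\ge-13+2^{a+r}c_2k^{-2L}\ge-13+c_22^{r/2}\ge1 .$$
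Claim 2 follows from (15), because $W'\in K$ is not useless. ∎

### E. Proof of Corollary III.1

Repeat Steps 2 and 3 of Appendix D with $\mathcal C_k$ replaced by the class of all BMSCs. Neither step uses the bound on the number of atoms, so the resulting paths satisfy $\gamma\preceq_P\alpha$.

Choose $W$ as in Step 5, and write $y=y(W)$ and $g=g(W)$. Lemma III.2 with $u=0$ gives $\Lambda(W^{10^a1^b})\le\frac12(2^ay-b)+1$. Since $F_W(1^b)\ge-12$, we get $2^ay-b\ge2^{a+1}g-26$.

A zero doubles $-\log\chi$, and a one lowers it by at most 1. The path $\tau$ has at most six ones after each zero, apart from its last twelve ones. Hence
$$-\log\chi(W^\alpha)\ge2^{r+w}(2^{a+1}g-44).$$

For every channel in $K$, the variable of $W^\sigma$ is nonconstant, because agreeing and disagreeing observations in the last down transform give different reliabilities. By compactness, $-\log\chi(W^\sigma)\le2\Lambda(W^\sigma)-c_5$ on $K$ for some $c_5>0$. Therefore
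$$-\log\chi(W^\gamma)\le2^{r+w}(2^{a+1}g-c_52^{a+q}).$$
For large $n$, these two bounds and (1) give
$$1-Z(W^\alpha)\le\chi(W^\alpha)<\tfrac12\chi(W^\gamma)\le1-Z(W^\gamma).$$
So $W$ is a $Z$-witness.

Finally, $T(W^{\gamma1^p})\le Z(W^\gamma)^{2^p}$, while (6) gives $T(W^{\alpha1^p})\ge Z(W^\alpha)^{2^p}/O(2^p)$. The second quantity is larger for all large $p$. ∎

### F. Proof of Theorem III.3

*Part 1.* Let $W$ be a strong $P$-witness. Put $\Delta=\Delta(W)>0$ and $J=\lceil2\sqrt N\rceil$. Write $D=d(\omega)$, with $\omega$ uniform on $[0,1]$ and $d$ nondecreasing, and let $\phi(x)=x/(x+\Delta)$.

Cut $[0,1]$ into at most $3J$ intervals $B$ such that $\int_B(1+d/\Delta)\le1/J$ and $\phi(d)$ varies by at most $1/J$ on each $B$. Replacing $d$ by its average on each interval gives a degraded channel $W'\in\mathcal C_{3J}$, with variable $D'$.

For $u\ge0$ we have $E|X\pm u|=E\max(D,u)$. Averaging changes this expectation only on an interval where $d$ takes values on both sides of $u$, and there is at most one such interval $B$. Let $d_0=\inf_Bd$. On $B$ we have $\max(d,u)\le d+u-d_0$, so
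$$\begin{aligned}E\max(D,u)-E\max(D',u)&\le|B|(u-d_0)\le\frac{\Delta(u-d_0)}{J(d_0+\Delta)}\\&=\frac{(u+\Delta)\big(\phi(u)-\phi(d_0)\big)}J\le\frac2{J^2}E\max(D',u).\end{aligned}$$
Lemma III.1 now gives
$$\Delta(W'^{\,\gamma})\ge(1+2/J^2)^{-N}\Delta(W^\gamma)>\tfrac12\Delta(W^\gamma)\ge\Delta(W^\alpha)\ge\Delta(W'^{\,\alpha}).$$

*Part 2.* Let $W$ be a strong $Z$-witness and put $J=2n+10$. On each interval $[1-2^{-l},1-2^{-l-1})$ with $0\le l<J$, replace the law of $D$ by at most $J+1$ atoms in the closure of the interval, preserving the mass and the first $J$ moments. This is possible by Carathéodory's theorem. Move the remaining mass to $D=1$. The resulting channel $W'$ has at most $(J+1)^2$ atoms.

For a path $\rho$ of length $n$, we change the $N$ variables in Proposition II.1 from $W$ to $W'$ one at a time. The polynomials $R_\rho\pm Q_\rho$ are nonnegative on $[-1,1]^N$ and equal 1 at the origin. Averaging over all but one variable therefore leaves a function of the form
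$$f(x)=E\Big[\sqrt{AA'}\,\sqrt{1+Bx}\,\sqrt{1+B'x}\Big],$$
where $A,A'\ge0$, $EA=EA'=1$ and $|B|,|B'|\le1$.

This function is analytic and bounded by 2 in the unit disc, and $|f(x)-f(x')|\le3\sqrt{|x-x'|}$ on $[-1,1]$. The same holds for its even part, which is the function integrated against the law of $D$.

The half-length of each interval is one third of the distance from its center to the unit circle. By Cauchy's estimates, the Taylor polynomial of degree $J$ has error at most $3^{-J}$ on the interval. One replacement therefore changes $Z$ by at most
$$2\cdot3^{-J}+3\cdot2^{-J/2}\le\frac5{32N}.$$
Hence $|Z(W'^{\,\rho})-Z(W^\rho)|<1/4$ for $\rho=\gamma$ and $\rho=\alpha$, and $W'$ is a $Z$-witness. ∎

## References

[1] E. Arıkan. Channel polarization: A method for constructing capacity-achieving codes for symmetric binary-input memoryless channels. *IEEE Trans. Inf. Theory*, 55(7):3051–3073, 2009.

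[2] I. Tal and A. Vardy. How to construct polar codes. *IEEE Trans. Inf. Theory*, 59(10):6562–6582, 2013.

[3] S. H. Hassani, S. B. Korada, and R. Urbanke. The compound capacity of polar codes. arXiv:0907.3291, 2009.

[4] C. Schürch. A partial order for the synthesized channels of a polar code. In *IEEE ISIT*, pages 220–224, 2016.

[5] M. Bardet, V. Dragoi, A. Otmani, and J.-P. Tillich. Algebraic properties of polar codes from a new polynomial formalism. In *IEEE ISIT*, pages 230–234, 2016.

[6] M. Mondelli, S. H. Hassani, and R. Urbanke. Construction of polar codes with sublinear complexity. *IEEE Trans. Inf. Theory*, 65(5):2782–2791, 2019.

[7] W. Wu and P. H. Siegel. Generalized partial orders for polar code bit-channels. *IEEE Trans. Inf. Theory*, 65(11):7114–7130, 2019.

[8] T.-C. Lin and H.-P. Wang. Optimal self-dual inequalities to order polarized BECs. In *IEEE ISIT*, pages 1550–1555, 2023.

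[9] H.-P. Wang and C.-W. Chin. Density devolution for ordering synthetic channels. In *IEEE ISIT*, pages 1544–1549, 2023.

[10] H.-P. Wang and V.-F. Drăgoi. Fast methods for ranking synthetic BECs. In *IEEE ISIT*, pages 1562–1567, 2023.

[11] L. Yao, Z. Liu, Y. Li, H. Zhang, J. Wang, G. Yan, and Z.-M. Ma. New partial orders of polar codes for BMSC. In *IEEE ISIT*, pages 2192–2197, 2024. arXiv:2404.06736.

[12] Z. Liu, L. Yao, Y. Li, H. Zhang, J. Wang, G. Yan, and Z. Ma. Partial orders in rate-matched polar codes. arXiv:2410.21661, 2024.

[13] I. Tal. On the construction of polar codes for channels with moderate input alphabet sizes. *IEEE Trans. Inf. Theory*, 63(3):1501–1509, 2017.

[14] A. Kartowsky and I. Tal. Greedy-merge degrading has optimal power-law. arXiv:1701.02119, 2017.

[15] T. Richardson and R. Urbanke. *Modern Coding Theory*. Cambridge University Press, 2008.

[16] L. Goldstein. Bounds on the constant in the mean central limit theorem. *Ann. Probab.*, 38(4):1672–1689, 2010.

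[17] Polar codes for probabilistic function correction. arXiv:2612.20430, 2026.
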